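# Alternating Quantile Tensor Regression from a Random Start: The Sample Size for Fast Recovery under Gaussian Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile regression with a coefficient of low Tucker rank is computed by cycling through linear programs, one for each factor matrix and one for the core. The objective is neither convex nor smooth, so the cycle need not find the estimator that the statistical theory describes. We determine the sample size exponent at which it does so quickly from a random start. The covariates are standard Gaussian tensors of order $K\ge2$ and side $p$, and the ranks are fixed and known. The errors have a regular conditional density, which may depend on the regression index, and need no moments. If $n\ge p^{K-1+\delta}$ for a fixed $\delta>0$, then for almost every fixed core, a bounded number of sweeps over the same sample reproduces the global minimizer up to a negligible fraction of its statistical error. If $n\le p^{K-1-\delta}$, the iterates remain nearly orthogonal to the truth for a number of sweeps that is a positive power of $p$. A spectral start built from the signs of the responses lowers the requirement to $n\ge p^{K/2+\delta}$. The main step is an information bound showing that the nonsmooth remainder of each linear program, although it can be larger than the signal, cannot align with it.

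**Keywords:** Alternating minimization, Quantile regression, Random initialization, Tensor regression, Tucker decomposition

## 1. Introduction

Quantile regression (Koenker and Bassett, 1978) describes a conditional distribution without requiring moments of the response. Lu et al. (2020) extended it to tensor covariates by giving the coefficient a Tucker decomposition. Their theorems concern a global minimizer of the check loss, while their computations minimize over one block of the decomposition at a time. They list a provably convergent algorithm as an open problem. There are two obstacles. The objective is nonconvex, and block minimization of a nonsmooth function can stop at a point that is not even stationary (Tseng, 2001).

Block minimization is also the classical way to fit tensor models for the mean (Zhou et al., 2013; Li et al., 2018). Most statistical guarantees for low-rank regression algorithms begin with an accurate, usually spectral, initial value. Examples are Jain et al. (2013) for matrices, and Han et al. (2022), Xia et al. (2022) and Luo and Zhang (2024) for tensors. For robust losses, Shen et al. (2022) analysed a Riemannian subgradient method from a warm start; see also Song et al. (2026) for recent work on robust tensor regression.

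Less is known about random starts. Lee and Stöger (2023) proved that alternating least squares recovers a rank-one matrix from Gaussian measurements. Chandrasekher et al. (2024) obtained sharp predictions for a rank-one matrix model, using a fresh sample at each step. For a rank-one tensor observed directly in Gaussian noise, Huang et al. (2022) and Wu and Zhou (2024) located the threshold of power iteration, following Richard and Montanari (2014). Their threshold suggests the exponent $K-1$ found below. All these analyses use explicit formulas for the updates, which the check loss does not provide. To our knowledge, the random-start threshold for Tucker regression with general ranks has not been established for any loss.

In this paper we analyse the alternating updates of Lu et al. (2020) without smoothing or sample splitting. We assume standard Gaussian covariates, a fixed core of known ranks, and errors whose regular conditional density depends on the covariates only through the regression index. The contributions are as follows.

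- For $n\ge p^{K-1+\delta}$ and almost every core, $\lfloor 1/(K\delta)\rfloor+6$ sweeps from a random start give an estimator asymptotically equivalent to the global minimizer. We also give the exact constant in its error.
- For $n\le p^{K-1-\delta}$ and a suitable $\beta>0$, the first $p^\beta$ sweeps fail with probability at least $1-\exp(-p^\beta)$. The exponent $K-1$ is therefore sharp for fast recovery.
- For $n\ge p^{K/2+\delta}$, four sweeps suffice after a spectral start that uses only the signs of the responses. This last result is a short consequence of our local analysis.

The difficulty lies in the first sweeps. When $K=3$ and $n$ is close to $p^2$, the signal in the first linear program has size $p^{-1}$, while its sampling error has size about $p^{-1/2}$. A Bahadur expansion in Euclidean norm is too coarse to show that the signal survives. However, the remainder in that expansion can be computed from the data the algorithm has already used. We bound how well *any* such statistic can align with the truth, adapting the truncated likelihood ratio argument that Simchowitz et al. (2018) used for query lower bounds. The same bound then proves both the success and the failure of the algorithm.

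Section 2 gives the model and the algorithm, Section 3 states the results, and Section 4 concludes. All proofs are in the appendix.

## 2. Models and estimation

### 2.1 Preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{op}$ for the spectral norm. The orthogonal projection onto a subspace $L$ is $P_L$, and $\mathrm{col}(U)$ is the column space of $U$. The mode-$k$ matricization of a tensor $\mathcal B$ is $\mathcal B_{(k)}$. The ranks of these matrices form the multilinear rank.

We abbreviate $\mathcal G\times_1U_1\cdots\times_KU_K$ to $\mathcal G\times_jU_j$. When a mode $k$ is understood, $\otimes'U_j$ is the Kronecker product over $j\ne k$, ordered so that
$$(\mathcal G\times_jU_j)_{(k)}=U_kW^T,\qquad W=(\otimes'U_j)\,\mathcal G_{(k)}^T.\tag{1}$$

### 2.2 Tucker tensor quantile regression

We observe $n$ independent copies $(\mathcal X_i,y_i)$ of $(\mathcal X,y)$, where $\mathcal X\in(\mathbb R^p)^{\otimes K}$, $K\ge 2$, and
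$$y=\langle\mathcal A,\mathcal X\rangle+\varepsilon,\qquad P(\varepsilon\le0\mid\mathcal X)=\tau\in(0,1),\qquad \mathcal A=\mathcal G^*\times_jU_j^*.$$
Here $\mathcal G^*\in\mathbb R^{r_1\times\cdots\times r_K}$, and $U_k^*\in\mathbb R^{p\times r_k}$ has orthonormal columns. There is no intercept. Put $\psi(u)=\tau-I(u\le0)$, $\rho_\tau(u)=u\psi(u)$ and
$$Q_n(\mathcal B)=\frac1n\sum_{i=1}^n\{\rho_\tau(y_i-\langle\mathcal B,\mathcal X_i\rangle)-\rho_\tau(y_i)\}.$$
The estimator $\widehat{\mathcal A}$ of Lu et al. (2020) is any global minimizer of $Q_n$ over tensors of multilinear rank at most $(r_1,\dots,r_K)$. The number of free parameters is
$$df=\prod_kr_k+\sum_kr_k(p-r_k).$$

### 2.3 The alternating algorithm

**Algorithm 1** (updates of Lu et al., 2020). Start from $\mathcal G^{(0)},U_1^{(0)},\dots,U_K^{(0)}$. In sweep $\ell=1,2,\dots$:

1. For $k=1,\dots,K$, minimize $Q_n(\mathcal G\times_jU_j)$ over $U_k$, with the other blocks at their current values.
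2. Minimize it over $\mathcal G$, and set $\mathcal A^{(\ell)}=\mathcal G\times_jU_j$.

Each update is a linear program on the full sample. If it has several solutions, we take the one of least norm.

Lu et al. (2020) start from an unconstrained quantile regression, which does not have a unique solution when $n<p^K$. We consider two other choices.

- *Random start.* All entries of $\mathcal G^{(0)}$ and the $U_k^{(0)}$ are independent $N(0,1)$, independent of the data.
- *Sign start.* $U_k^{(0)}$ contains the $r_k$ leading left singular vectors of $\big(\sum_i\psi(y_i)\mathcal X_i\big)_{(k)}$, and $\mathcal G^{(0)}$ is obtained by one core update.

## 3. Theoretical properties

Limits are taken as $p\to\infty$, with $n=n(p)$. We use the following conditions.

**C1.** The entries of $\mathcal X$ are independent $N(0,1)$.

**C2.** The law of $\varepsilon$ given $\mathcal X$ depends only on $\xi=\langle\mathcal A,\mathcal X\rangle/\|\mathcal A\|$ and has a density $f(\cdot\mid\xi)$. Uniformly in $\xi$, this density is bounded and Lipschitz, and $f(0\mid\xi)$ is bounded away from zero.

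**C3.** The order $K$, the ranks, $\mathcal G^*$, $\tau$ and $f$ do not change with $p$. Each $\mathcal G^*_{(k)}$ has rank $r_k$.

Condition C1 is the design in the simulations of Lu et al. (2020). Condition C2 is their density condition, with heteroscedasticity restricted to the index. It allows skewed errors and Cauchy tails. The factors $U_k^*$ are arbitrary.

**Theorem 1.** *There is a Lebesgue null set $\mathcal N$ of cores, depending only on the ranks, with the following property. Suppose C1–C3 hold, $\mathcal G^*\notin\mathcal N$, and $n\ge p^{K-1+\delta}$ for a fixed $\delta>0$. Run Algorithm 1 from the random start, and let $\ell_0=\lfloor1/(K\delta)\rfloor+6$. Then $\widehat{\mathcal A}$ exists with probability tending to one, and*
$$\sup_{\ell\ge\ell_0}\|\mathcal A^{(\ell)}-\widehat{\mathcal A}\|=o_P\big(\sqrt{df/n}\big),\tag{2}$$
$$\sup_{\ell\ge\ell_0}\left|\frac n{df}\|\mathcal A^{(\ell)}-\mathcal A\|^2-\frac{\tau(1-\tau)}{\{Ef(0\mid\xi)\}^2}\right|=o_P(1).\tag{3}$$
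*When the ranks are equal, $\mathcal N$ contains no diagonal core with positive diagonal.*

By the last statement, the theorem covers every matrix, every rank-one tensor and every orthogonally decomposable tensor satisfying C3. The squared error rate $df/n$ is minimax under Gaussian errors (Han et al., 2022). We do not claim that the iterates converge to a stationary point. Equation (2) says that any stalling occurs below the statistical resolution.

The next result shows that the exponent cannot be lowered.

**Theorem 2.** *Suppose C1–C3 hold and $n\le p^{K-1-\delta}$ for a fixed $\delta>0$. Fix $\beta\in(0,1)$ with $(K-2)\beta<\delta$. There is a constant $C$ such that, for all large $p$, Algorithm 1 with the random start satisfies*
$$\min_{\ell\le p^\beta}\|\mathcal A^{(\ell)}-\mathcal A\|\ge\big(1-Cp^{-K(1-\beta)/2}\big)\|\mathcal A\|$$
*with probability at least $1-\exp(-p^\beta)$.*

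By a union bound, even $\exp(p^\beta/2)$ restarts on the same data, each of $p^\beta$ sweeps, do essentially no better than the estimate zero. For $K\ge3$, a better start removes part of this obstruction.

**Theorem 3.** *Suppose C1–C3 hold and $n\ge p^{K/2+\delta}$ for a fixed $\delta>0$. With the sign start, (2) and (3) hold for $\ell_0=4$, with no exceptional cores.*

Spectral initialization at this scale is familiar from Richard and Montanari (2014) and Zhang and Xia (2018). Luo and Zhang (2024) give low-degree evidence that the exponent $K/2$ is necessary for polynomial-time tensor regression. Together, Theorems 1–3 show that a random start costs nothing in the exponent for matrices, and costs exactly $K/2-1$ for higher orders.

## 4. Conclusion

Under C1–C3 and for almost every core, the randomly started alternating algorithm computes the Tucker quantile regression estimator to first order in boundedly many sweeps when the sample size exponent exceeds $K-1$. It does not when the exponent is smaller.

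Several questions remain. The proofs use rotation invariance, so they do not cover correlated designs or unrestricted heteroscedasticity. We have not treated growing ranks, unequal dimensions or the sparse estimator. We also do not describe the window $n=p^{K-1+o(1)}$, or runs longer than those in Theorem 2.

## Appendix A.

Positive constants $C,c$ do not depend on $n$ or $p$ and may change between occurrences. We first record some facts used throughout. The lemmas are stated and proved in Section A.4.

Rotating the modes of $\mathcal A$, of the covariates and of the starting value rotates every iterate in the same way. The probabilities in the theorems therefore do not depend on the $U_k^*$. We take the $U_k^*$ to be independent and Haar distributed.

Put $\eta=\sqrt{p/n}$, $\bar{\mathcal A}=\mathcal A/\|\mathcal A\|$, $Q=EQ_n$ (given $\mathcal A$), and
$$\Psi_0=\frac1n\sum_i\psi(y_i)\mathcal X_i,\qquad\Psi_{\mathcal A}=\frac1n\sum_i\psi(\varepsilon_i)\mathcal X_i.$$
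Call a linear subspace *admissible* if all its elements have multilinear rank at most $(r_1,\dots,r_K)$. Each update minimizes $Q_n$ over an admissible subspace $L$ containing the current tensor. For a factor update, $L=\{\mathcal B:\mathcal B_{(k)}=UW^T\text{ for some }U\}$, with $W$ as in (1). For a core update, $L=\bigotimes_j\mathrm{col}(U_j)$.

For a standard Gaussian tensor $\mathcal Z$ and fixed $m$,
$$E\sup\{\langle\mathcal Z,\mathcal B\rangle:\|\mathcal B\|\le1,\ \mathrm{rank}\,\mathcal B_{(k)}\le m\text{ for all }k\}\le C_m\sqrt p.\tag{4}$$
For $m=1$ this follows from a net of the product of spheres. The general case follows by expanding an orthonormal Tucker decomposition.

**The score tensor.** Let $\mathcal S=\sum_i\psi(y_i)\mathcal X_i\big/\{p\sum_i\psi(y_i)^2\}^{1/2}$. Then $\Psi_0=c_n\eta\mathcal S$, where $\min(\tau,1-\tau)\le c_n\le1$.

Given $\mathcal A$, the part of $\mathcal X_i$ orthogonal to $\mathcal A$ is independent of $(\xi_i,y_i)$. Adding and subtracting an independent Gaussian multiple of $\bar{\mathcal A}$, and using the law of large numbers, we get
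$$\mathcal S=\theta\{1+o_P(1)\}\mathcal A+p^{-1/2}\mathcal Z,\qquad\theta=\frac{E[\psi(y)\xi]}{\eta\,\|\mathcal A\|\{E\psi(y)^2\}^{1/2}}\asymp\eta^{-1}.\tag{5}$$
Here $\mathcal Z$ is standard Gaussian and independent of $\mathcal A$ and the random start. The numerator of $\theta$ is positive by Lemma 1.

**The data used by the algorithm.** For the random start, number the factor updates $t=1,2,\dots$, and let $k(t)\equiv t\pmod K$ be the mode of update $t$. Regard the starting factors as produced at times $1-K,\dots,0$.

Let $E_j(t)$ be the span of the columns of all mode-$j$ factors produced up to time $t$. Let $L_t^+$ be the tensor product with $\mathbb R^p$ in mode $k(t)$ and $E_j(t-1)$ in each other mode. Put $\mathbb V_0=\{0\}$ and $\mathbb V_t=\sum_{s=1}^tL_s^+$.

Let $\mathcal F_t$ be generated by the starting values, all pairs $(\xi_i,y_i)$, and all $P_{\mathbb V_s}\mathcal X_i$ with $s\le t$. Update $t$ is $\mathcal F_t$-measurable, as is a core update that immediately follows it. The space $\mathbb V_t$ is $\mathcal F_{t-1}$-measurable. Successive Gaussian conditioning, as in Bolthausen (2014) and Bayati and Montanari (2011), therefore gives:

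**(G)** Given $\mathcal A$ and $\mathcal F_t$, the projections of the $\mathcal X_i$ onto $(\mathbb V_t+\mathrm{span}\,\mathcal A)^\perp$ are independent standard Gaussian.

We have $L_s^+\subset L_{s+K}^+$. The projections onto the $L_s^+$ commute, because the subspaces in each mode are nested. Hence
$$\|P_{\mathbb V_t}\bar{\mathcal A}\|^2\le\sum_{s=\max(1,t-K+1)}^t\ \prod_{j\ne k(s)}\|P_{E_j(s-1)}U_j^*\|^2.\tag{6}$$

### A.1 Proof of Theorem 1

Let $T=K(\lfloor1/(K\delta)\rfloor+2)$. By Lemma 4, it is enough to prove that $\|\mathcal A^{(T/K)}-\mathcal A\|=o_P(1)$. It suffices to do so along a further subsequence of any given subsequence.

**Step 1: scales.** For a constant $c_0>0$, define
$$\omega_t=c_0p^{-1/2}\quad(t\le0),\qquad\alpha_t=\prod_{i=1}^{K-1}\omega_{t-i},\quad\omega_t=\min(1,\theta\alpha_t)\quad(t\ge1).$$
Here $\alpha_t$ will be the size of the signal in update $t$, and $\omega_t$ the overlap of the resulting factor with the truth.

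Put $\Lambda=\theta\omega_0^{K-2}\ge cp^{\delta/2}$. For large $p$, induction shows that $\omega_t$ and $\alpha_t$ are nondecreasing in $t$, and that
$$\theta\alpha_t\ge\Lambda\omega_{t-1}\ge\min(\Lambda,\Lambda^t\omega_0).\tag{7}$$
Thus $\theta\alpha_t\to\infty$ whenever $t>1/\delta$.

Pass to a subsequence on which each $\theta\alpha_t$, $t\le T$, converges in $[0,\infty]$. Let $t^*$ be the first time with a nonzero limit. Then $t^*\le T-K$, and $\theta\alpha_t\to\infty$ for $t>t^*$ by (7).

For $t\le t^*$ and large $p$, $\theta\alpha_t$ is proportional to a positive power of $c_0$. We may therefore choose $c_0$ so that the limit at $t^*$ is $1$ or $\infty$. Set
$$(a_t,b_t)=(1,0),\ (1,1),\ (0,1)\quad\text{according as}\quad\theta\alpha_t\to0,\ 1,\ \infty,$$
and $b_t=0$ for $t\le0$. For $1\le t<t^*$, we have $\omega_t=\theta\alpha_t\to0$ and $\omega_{t-1}=o(\omega_t)$.

**Step 2: an upper bound on all overlaps.** For $1\le t<t^*$, every mode $k$, and every $\mathcal F_t$-measurable subspace $F\subset\mathbb R^p$ of bounded dimension,
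$$\|P_{\mathbb V_t}\mathcal A\|=O_P(\alpha_t),\qquad\|P_FU_k^*\|=O_P(\omega_t).\tag{8}$$
We prove this by induction. The starting column spaces have overlap $O_P(p^{-1/2})$. The first bound at time $t$ follows from (6) and the second bound at earlier times, applied to the spaces $E_j$. Lemma 5 then gives $\|P_FU_k^*\|=O_P(p^{-1/2}+\alpha_t/\eta)=O_P(\omega_t)$.

**Step 3: a limiting recursion.** Construct a finite $K$-partite hypergraph, starting with $r_k$ *roots* in mode $k$. In round $t=1,\dots,T$, consider each tuple of existing vertices that has one vertex from every mode other than $k(t)$. If the tuple has no child yet, create a new vertex in mode $k(t)$, called its *child*. The tuple and its child form an edge. In every edge, the child is thus the youngest vertex.

Let $\mathcal H$ be the adjacency tensor of this hypergraph. Lemma 6 provides matrices $J_k$ with orthonormal columns, indexed by the mode-$k$ vertices, in whose coordinates $p^{-1/2}\mathcal Z$ acts asymptotically as $\mathcal H$.

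The recursion has a core $\mathcal C$ and matrices $N_k,\Omega_k,\Gamma_k$. Initially,

- $\mathcal C=\mathcal G^{(0)}$ and $\Gamma_k=I$;
- the columns of $N_k$ are the indicator vectors of the mode-$k$ roots;
- $\Omega_k=U_k^{*T}U_k^{(0)}/c_0$.

At time $t$, with $k=k(t)$, put $M=\mathcal C_{(k)}(\otimes'\Gamma_j)\mathcal C_{(k)}^T$ and update
$$\begin{aligned}N_k&\leftarrow a_t\,\mathcal H_{(k)}(\otimes'N_j)\,\mathcal C_{(k)}^TM^{-1},\\ \Omega_k&\leftarrow\mathcal G^*_{(k)}(\otimes'\Omega_j)\,\mathcal C_{(k)}^TM^{-1},\\ \Gamma_k&\leftarrow N_k^TN_k+b_t\Omega_k^T\Omega_k.\end{aligned}\tag{9}$$
If $k=K$, then also update
$$\mathcal C\leftarrow\big(a_t\,\mathcal H\times_jN_j^T+b_t\,\mathcal G^*\times_j\Omega_j^T\big)\times_j\Gamma_j^{-1}.\tag{10}$$

After time $t$, each $N_j$ is supported on vertices that exist after round $t$. So every tuple used in (9) has a child.

The initial $\mathcal C$ and $\Omega_k$ have a joint Gaussian density that does not depend on $p$. Since $\mathcal G^*\notin\mathcal N$, Lemma 7 shows that all the matrices $M,\Gamma_k,\Omega_k$ are almost surely invertible. Their inverses, and all variables of the recursion, have laws free of $p$ and are therefore $O_P(1)$.

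**Step 4: the algorithm follows the recursion.** Multiplying blocks by positive scalars does not change the subspaces over which later updates minimize. We claim that, after such rescaling, the factor produced at time $t$ and each successive core satisfy
$$U_k=J_kN_k+b_tU_k^*\Omega_k+o_P(1),\qquad U_k^{*T}U_k=\omega_t\{\Omega_k+o_P(1)\},\qquad\mathcal G=\mathcal C+o_P(1).\tag{11}$$
Since $U_k^{*T}J_k=o_P(1)$, the first relation also gives $U_k^TU_k=\Gamma_k+o_P(1)$.

The claim holds for the starting values after dividing each factor by $\sqrt p$. Suppose it holds before update $t$. Then $W^TW=M+o_P(1)$, and with the updated $\Omega_k$,
$$\mathcal A_{(k)}W(W^TW)^{-1}=\alpha_tU_k^*\{\Omega_k+o_P(1)\}.\tag{12}$$
For any tensor $\mathcal B$, the mode-$k$ factor of $P_L\mathcal B$ is $\mathcal B_{(k)}W(W^TW)^{-1}$. In particular $\|P_L\mathcal A\|=O_P(\alpha_t)$.

*Case $a_t=0$.* Here $\eta=o(\alpha_t)$ and $\omega_t=1$. By Lemma 3(a), the new tensor is $c_LP_L\mathcal A+o_P(\alpha_t)$, where $c\le c_L\le C$. Dividing the new factor by $c_L\alpha_t$ gives $U_k=U_k^*\Omega_k+o_P(1)$, as required.

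If a core update follows, the projection of $\mathcal A$ onto its subspace has core
$$\alpha_t\{(\mathcal G^*\times_j\Omega_j^T)\times_j\Gamma_j^{-1}+o_P(1)\}.$$
The same lemma gives the last relation in (11).

*Case $a_t=1$.* Here $\alpha_t=O(\eta)$. By Lemma 3(b), the new tensor is $f_0^{-1}P_L\Psi_0+o_P(\eta)$ for a constant $f_0>0$. The remainder belongs to $L$ and is $\mathcal F_t$-measurable. After rescaling,
$$U_k=\mathcal S_{(k)}W(W^TW)^{-1}+R,\tag{13}$$
where $\|R\|=o_P(1)$ and $\mathrm{col}(R)$ is $\mathcal F_t$-measurable.

All other factors were produced before $t^*$, so $U_j=J_jN_j+o_P(1)$ for $j\ne k$. By (4) and Lemma 6,
$$p^{-1/2}\mathcal Z_{(k)}(\otimes'U_j)=J_k\mathcal H_{(k)}(\otimes'N_j)+o_P(1).\tag{14}$$
Since $\theta\alpha_t\to b_t$, equations (5) and (12)–(14) give the first relation in (11). If $t=t^*$, the second follows from the first.

Suppose instead that $t<t^*$. We now need the finer accuracy $o_P(\omega_t)$. By (8),
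$$\|U_k^{*T}R\|\le\|P_{\mathrm{col}(R)}U_k^*\|\,\|R\|=o_P(\omega_t).\tag{15}$$
For the main term, write $P=P_{\mathbb V_{t-1}}$ and decompose orthogonally:
$$\mathcal S=P\mathcal S+\tilde\theta(\mathcal A-P\mathcal A)+\mathcal S',\qquad\mathcal S'\perp\mathbb V_{t-1}+\mathrm{span}\,\mathcal A.$$
By (8), $\theta\|P\mathcal A\|=O_P(\omega_{t-1})$; for $t=1$ we have $P=0$. Elements of $\mathbb V_{t-1}$ have bounded multilinear rank, so (4) and (5) give $\|P\mathcal S\|=O_P(1)$. Since $\theta\to\infty$,
$$\tilde\theta=\frac{\langle\mathcal S,\mathcal A\rangle-\langle P\mathcal S,P\mathcal A\rangle}{\|\mathcal A\|^2-\|P\mathcal A\|^2}=\theta\{1+o_P(1)\}.$$

The difference $U_k^{*T}(\mathcal S-\tilde\theta\mathcal A)_{(k)}W$ has three parts.

- The matrix $(P\mathcal S)_{(k)}W$ has norm $O_P(1)$ and an $\mathcal F_{t-1}$-measurable column space. It contributes $O_P(\omega_{t-1})$ by (8).
- The tensor $\tilde\theta P\mathcal A$ has norm $O_P(\omega_{t-1})$.
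- By (G), $\mathcal S'$ is conditionally centred Gaussian with covariance at most $I/p$. The matrix $W$ is $\mathcal F_{t-1}$-measurable up to scale, so this part contributes $O_P(p^{-1/2})$.

All three are $o_P(\omega_t)$. With (12), (13) and (15), this proves the second relation in (11).

If a core update follows, the projection of $\mathcal A$ onto its subspace has norm $O_P(\alpha_t\omega_t)=O_P(\eta)$. Lemma 3(b) gives, after rescaling,
$$\mathcal G=(\mathcal S\times_jU_j^T)\times_j\Gamma_j^{-1}+o_P(1).$$
The signal in (5) contributes $b_t\mathcal G^*\times_j\Omega_j^T+o_P(1)$ to $\mathcal S\times_jU_j^T$, because $\theta\alpha_t\omega_t\to b_t$. Multiplying (14) by $U_K^T$ shows that the noise contributes $\mathcal H\times_jN_j^T+o_P(1)$. This is (10), and the induction is complete.

**Step 5: consistency.** All times $T-K+1,\dots,T$ exceed $t^*$. At time $T$ we therefore have $U_k=U_k^*\Omega_k+o_P(1)$ for every $k$, with $\Omega_k^{-1}=O_P(1)$. The subspace of the next core update is at distance $o_P(1)$ from $\mathcal A$. Lemma 3(a) gives $\|\mathcal A^{(T/K)}-\mathcal A\|=o_P(1)$. The statements about $\mathcal N$ are in Lemma 7. ∎

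### A.2 Proof of Theorem 2

Let $r=\max_kr_k$. During the first $p^\beta$ sweeps, each $E_j(t)$ has dimension at most $m=2rp^\beta$. With $C_1$ the constant of Lemma 5, put
$$w^2=C_1(2r+3)p^{\beta-1},\qquad\alpha^2=Kw^{2(K-1)},\qquad x=2p^\beta.$$
For large $p$, we have $\alpha\le1/2$ and $n\alpha^2\le Cp^{\beta(K-1)-\delta}\le p^\beta$. Hence $C_1(m+n\alpha^2+x)/p\le w^2$.

Consider the first time $t\ge0$ at which $\|P_{E_j(t)}U_j^*\|>w$ for some $j$. At that time $\|P_{\mathbb V_t}\bar{\mathcal A}\|\le\alpha$ by (6). Lemma 5 and a union bound show that this time is at most $Kp^\beta$ with probability at most $Cp^\beta e^{-x}\le\exp(-p^\beta)$.

On the complementary event, each $\mathcal A^{(\ell)}$ with $\ell\le p^\beta$ lies in $\bigotimes_jE_j(K\ell)$. The projection of $\mathcal A$ onto that space has norm at most $w^K\|\mathcal A\|$. Therefore $\|\mathcal A^{(\ell)}-\mathcal A\|\ge(1-w^K)\|\mathcal A\|$. ∎

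### A.3 Proof of Theorem 3

Standard Gaussian matrix bounds (Vershynin, 2018, Chapter 4) give
$$\|\mathcal Z_{(k)}\mathcal Z_{(k)}^T-p^{K-1}I\|_{op}=O_P(p^{K/2}),\qquad\|\mathcal A_{(k)}\mathcal Z_{(k)}^T\|_{op}=O_P(\sqrt p).$$
Since $\theta^2\ge cp^{K/2-1+\delta}$, equation (5) implies
$$\big\|\theta^{-2}(\mathcal S_{(k)}\mathcal S_{(k)}^T-p^{K-2}I)-\mathcal A_{(k)}\mathcal A_{(k)}^T\big\|_{op}=o_P(1).$$
By the Davis–Kahan theorem, the starting column spaces are consistent. Lemma 3(a) shows that $\mathcal A^{(0)}=\mathcal G^{(0)}\times_jU_j^{(0)}$ is consistent, and Lemma 4 applies. ∎

### A.4 Auxiliary lemmas

Lemmas 1–3 describe one update, and Lemma 4 treats the last four sweeps. Lemma 5 is the information bound. Lemmas 6 and 7 justify the limiting recursion. Conditions C1–C3 are in force throughout. In Lemmas 2–4 we also assume $n\ge p^{1+\delta}$, which holds in Theorems 1 and 3. Let $\mathbb M$ be the cone of tensors with multilinear rank at most $(2r_1,\dots,2r_K)$.

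**Lemma 1.** *The Hessian of $Q$ is bounded and Lipschitz in operator norm. On each ball of fixed radius about zero, it is bounded below by a positive multiple of $I$. Its values at $0$ and $\mathcal A$ have the form*
$$D_0=f_0I+g_0P_{\mathrm{span}\,\mathcal A},\qquad D_{\mathcal A}=\{Ef(0\mid\xi)\}I+g_1P_{\mathrm{span}\,\mathcal A},$$
*with constants $f_0>0$, $g_0$ and $g_1$. Also $E[\psi(y)\xi]>0$. The minimizer $\mathcal B_L$ of $Q$ over any subspace $L$ satisfies*
$$\mathcal B_L=c_LP_L\mathcal A,\qquad c\le c_L\le C,\qquad\|\mathcal B_L-\mathcal A\|\le C\,\mathrm{dist}(\mathcal A,L).$$

**Proof.** We have $\nabla Q(\mathcal A)=0$ and
$$\langle\Delta,\nabla^2Q(\mathcal B)\Delta\rangle=E\big[f(\langle\mathcal B-\mathcal A,\mathcal X\rangle\mid\xi)\langle\Delta,\mathcal X\rangle^2\big].$$
The upper and Lipschitz bounds follow from C2 and Hölder's inequality. By C2, $f(u\mid\xi)\ge c$ for $|u|\le c$. For bounded $\mathcal B$, the event $|\langle\mathcal B-\mathcal A,\mathcal X\rangle|\le c$ has probability bounded below. A standard normal variable has second moment bounded below on any such event, which gives the lower bound. At $0$ and $\mathcal A$ the weight depends only on $\xi$, which gives the two formulas.

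Next, $\nabla Q(0)=-E[\psi(y)\xi]\bar{\mathcal A}$. Strict convexity and $\nabla Q(\mathcal A)=0$ show that $E[\psi(y)\xi]>0$.

Convexity gives $Q(\mathcal B)-Q(\mathcal A)\ge c\min(\|\mathcal B-\mathcal A\|^2,\|\mathcal B-\mathcal A\|)$. So $\mathcal B_L$ exists, and it is bounded because $Q(\mathcal B_L)\le Q(0)$. The last assertion now follows from $Q(\mathcal B_L)\le Q(P_L\mathcal A)$.

Proportionality follows by the argument of Li and Duan (1989). If $\mathcal B'\in L$ is orthogonal to $P_L\mathcal A$, it is orthogonal to $\mathcal A$. Then $\langle\mathcal B',\mathcal X\rangle$ is centred and independent of $(y,\langle P_L\mathcal A,\mathcal X\rangle)$. By Jensen's inequality, adding $\mathcal B'$ to a multiple of $P_L\mathcal A$ cannot reduce $Q$.

Finally, $u\mapsto Q(uP_L\mathcal A)$ has derivative $-E[\psi(y)\xi]\,\|P_L\mathcal A\|^2/\|\mathcal A\|$ at zero. Its second derivative is of order $\|P_L\mathcal A\|^2$ up to its minimizer. Hence $c\le c_L\le C$. If $P_L\mathcal A=0$, take $c_L=1$. ∎

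**Lemma 2.** *Let $\mathcal O\in\{0,\mathcal A\}$, and take suprema over $\Delta\in\mathbb M$ with $\|\Delta\|\le h$.*

*(a) For every $h>0$,*
$$E\sup|(Q_n-Q)(\mathcal O+\Delta)-(Q_n-Q)(\mathcal O)|\le C\eta h.$$

*(b) For $h=\eta^{5/6}$,*
$$\sup\big|Q_n(\mathcal O+\Delta)-Q_n(\mathcal O)+\langle\Psi_{\mathcal O},\Delta\rangle-\tfrac12\langle\Delta,D_{\mathcal O}\Delta\rangle\big|=o_P(\eta^2).$$

**Proof.** Part (a) follows from symmetrization, the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) and (4).

For (b), put $e_i=y_i-\langle\mathcal O,\mathcal X_i\rangle$, $u_i=\langle\Delta,\mathcal X_i\rangle$ and
$$R_i=\rho_\tau(e_i-u_i)-\rho_\tau(e_i)+\psi(e_i)u_i.$$
This is 1-Lipschitz in $u_i$, and $0\le R_i\le(|u_i|-|e_i|)_+$. Lemma 1 gives $ER_i=\frac12\langle\Delta,D_{\mathcal O}\Delta\rangle+O(h^3)$, and $h^3=o(\eta^2)$. We split $R_i$ using $I_i=I(|e_i|\le\sqrt h)$.

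We have $E(I_i\mid\xi_i)\le C\sqrt h$, and $I_i$ is independent of the part of $\mathcal X_i$ orthogonal to $\mathcal A$. Symmetrization, contraction and (4) bound the expected supremum of the centred average of $I_iR_i$ by $C\eta h^{5/4}=o(\eta^2)$.

For the other part, $(1-I_i)R_i\le h(|\langle\Delta/h,\mathcal X_i\rangle|-h^{-1/2})_+$. Its mean is at most $Che^{-1/(2h)}=o(\eta^2)$.

There are at most $(2n)^j$ vectors $\sigma\in\{0,\pm1\}^n$ with $j$ nonzero entries. By (4), Gaussian concentration and a union bound, with probability tending to one all of them, for all $j$, satisfy
$$\sup\Big\langle\Delta/h,\sum_i\sigma_i\mathcal X_i\Big\rangle\le C\sqrt{jp}+Cj\sqrt{\log n}.$$
Since $n\ge p^{1+\delta}$, we have $\sqrt{\log n}=o(h^{-1/2})$. Therefore
$$\sup\frac1n\sum_i(1-I_i)R_i\le\frac hn\max_{j\ge0}\Big(C\sqrt{jp}-\frac j{2\sqrt h}\Big)\le Ch^{3/2}\eta^2.\qquad∎$$

**Lemma 3.** *Let $L$ be an admissible subspace, which may depend on the data, and let $\widehat{\mathcal B}$ minimize $Q_n$ over $L$.*

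*(a) Let $\eta\le h\le1$ be deterministic. If $\|P_L\mathcal A\|=O_P(h)$ or $\mathrm{dist}(\mathcal A,L)=O_P(h)$, then $\|\widehat{\mathcal B}-\mathcal B_L\|=O_P(\sqrt{\eta h})$. In the second case also $\|\widehat{\mathcal B}-\mathcal A\|=O_P(h)$.*

*(b) If $\|P_L\mathcal A\|=O_P(\eta)$, then $\widehat{\mathcal B}=f_0^{-1}P_L\Psi_0+o_P(\eta)$.*

**Proof.** (a) By Lemma 1, $\|\mathcal B_L-\mathcal O\|=O_P(h)$, with $\mathcal O=0$ in the first case and $\mathcal O=\mathcal A$ in the second. Consider the sphere in $L$ with centre $\mathcal B_L$ and radius $z\sqrt{\eta h}\le zh$, for a large constant $z$. On this sphere, $Q-Q(\mathcal B_L)\ge cz^2\eta h$.

If $\|\mathcal B_L-\mathcal O\|\le zh$, Lemma 2(a) bounds the corresponding increments of $Q_n-Q$ by a variable with mean at most $Cz\eta h$. So, with probability arbitrarily close to one for large $z$, we have $Q_n>Q_n(\mathcal B_L)$ on the sphere. Convexity places $\widehat{\mathcal B}$ inside it.

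(b) By (4) and (5), $\|P_L\Psi_0\|=O_P(\eta)$. On $L$, the operator $P_LD_0$ equals $f_0I+O_P(\eta^2)$. The quadratic in Lemma 2(b) is therefore minimized over $L$ at $f_0^{-1}P_L\Psi_0+o_P(\eta)$. Apply the same convexity argument to a sphere of radius $\epsilon\eta$ about that minimizer, for any fixed $\epsilon>0$. ∎

**Lemma 4.** *If $\|\mathcal A^{(\ell_1)}-\mathcal A\|=o_P(1)$ for a fixed $\ell_1$, then $\widehat{\mathcal A}$ exists with probability tending to one, and (2) and (3) hold with $\ell_0=\ell_1+4$.*

**Proof.** *Three sweeps of contraction.* Suppose a sweep starts with error $O_P(h)$, where $\eta\le h\to0$. By Lemma 3(a), the error remains $O_P(h)$ throughout the sweep.

In the mode-$k$ update, the columns of $(\mathcal B_L)_{(k)}$ lie in $\mathrm{col}(U_k^*)$. The new matricization is within $O_P(\sqrt{\eta h})$ of this matrix, and its $r_k$th singular value is bounded below with probability tending to one. Its column space is therefore within angle $O_P(\sqrt{\eta h})$ of $\mathrm{col}(U_k^*)$. Lemma 3(a) for the core update then gives error $O_P(\sqrt{\eta h})$. After three sweeps, the error is $O_P(\eta^{7/8})$.

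*Local geometry.* Let $L_0^*=\bigotimes_j\mathrm{col}(U_j^*)$. Let $L_k^*$ consist of the tensors whose mode-$k$ rows lie in the row space of $\mathcal A_{(k)}$. Let $\mathbb T_k\subset L_k^*$ consist of those whose mode-$k$ columns are orthogonal to $U_k^*$. Then
$$\mathbb T=L_0^*\oplus\mathbb T_1\oplus\cdots\oplus\mathbb T_K$$
is an orthogonal sum of dimension $df$, and $\mathbb T_k\subset L_k^*\subset\mathbb T_k\oplus L_0^*$. The space $\mathbb T$ is the tangent space at $\mathcal A$ of the smooth manifold of tensors with multilinear rank $(r_1,\dots,r_K)$ (Koch and Lubich, 2010).

If $\mathcal B$ has this rank and $e=\|\mathcal B-\mathcal A\|$ is small, then
$$\|P_L-P_{L^*}\|_{op}\le Ce,\qquad\|P_{\mathbb T^\perp}(\mathcal B-\mathcal A)\|\le Ce^2.\tag{16}$$
Here $L$ is any update subspace at $\mathcal B$, and $L^*$ is its counterpart at $\mathcal A$. The first bound is singular subspace perturbation, and the second is smoothness of the manifold. The constants do not depend on $p$, because $\mathcal A$ and $\mathcal B$ together occupy at most $2r_k$ dimensions in mode $k$.

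*One more sweep.* Put $\Delta_*=D_{\mathcal A}^{-1}P_{\mathbb T}\Psi_{\mathcal A}$. Each $L^*$ contains $\mathcal A$, so $D_{\mathcal A}$ commutes with $P_{L^*}$ and $P_{\mathbb T}$, and $\Delta_*\in\mathbb T$.

The variables $\psi(\varepsilon_i)$ are independent of the covariates. Given these variables, $\Psi_{\mathcal A}$ is isotropic Gaussian with variance $\{\tau(1-\tau)+o_P(1)\}/n$. By Lemma 1,
$$\frac n{df}\|\Delta_*\|^2\ \xrightarrow{P}\ \frac{\tau(1-\tau)}{\{Ef(0\mid\xi)\}^2}.\tag{17}$$

Fix an event, of probability tending to one, on which

- the supremum in Lemma 2(b) at $\mathcal A$ is bounded by a deterministic $o(\eta^2)$;
- $|\langle\Psi_{\mathcal A},\Delta\rangle|\le\eta^{6/7}\|\Delta\|$ for all $\Delta\in\mathbb M$;
- $\|\Delta_*\|\le\eta^{7/8}$.

Consider any update from $\mathcal A+\Delta$ to $\mathcal A+\Delta^+$ with $\|\Delta\|\le C\eta^{6/7}$. The quadratic approximation is minimized over $L$ within $O(\eta^{6/7})=o(\eta^{5/6})$ of $\mathcal A$. By convexity, $\mathcal A+\Delta^+$ is within $o(\eta)$ of that minimizer. Hence
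$$P_L(D_{\mathcal A}\Delta^+-\Psi_{\mathcal A})=o(\eta),\qquad(I-P_L)(\Delta^+-\Delta)=0.$$
By (16) and $L+L^*\subset\mathbb M$, replacing $L$ with $L^*$ costs $O(\eta^{12/7})=o(\eta)$. Thus, uniformly over such updates and over the choice of minimizer,
$$\Delta^+-\Delta_*=(I-P_{L^*})(\Delta-\Delta_*)+o(\eta).$$

Up to $o(\eta)$, update $k$ removes the $\mathbb T_k$ component of $\Delta-\Delta_*$, and later updates do not restore it. The core update removes the $L_0^*$ component. The component orthogonal to $\mathbb T$ is $o(\eta)$ by (16). So every sweep that starts within $\eta^{6/7}$ of $\mathcal A$ ends within a uniform $o(\eta)$ of $\mathcal A+\Delta_*$. By induction, this applies to all $\mathcal A^{(\ell)}$ with $\ell\ge\ell_1+4$. Equation (17) gives (3).

*The global minimizer.* For large $z$, Lemmas 1 and 2(a) show that, with probability arbitrarily close to one, $Q_n(\mathcal A+\Delta)>Q_n(\mathcal A)$ for all $\Delta\in\mathbb M$ with $\|\Delta\|=z\eta$. Convexity along rays extends this to $\|\Delta\|\ge z\eta$. The rank constraint is closed, so $\widehat{\mathcal A}$ exists and is within $O_P(\eta)$ of $\mathcal A$.

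It is optimal in each block, so leaving it unchanged is a sweep of the kind just analysed. Hence $\widehat{\mathcal A}=\mathcal A+\Delta_*+o_P(\eta)$, which gives (2). ∎

**Lemma 5.** *Let $F\subset\mathbb R^p$ be an $\mathcal F_t$-measurable subspace of dimension at most $m$. There is a constant $C_1$, depending only on the ranks, such that for every $k$, $0\le\alpha\le1/2$ and $x>0$,*
$$P\left(\|P_{\mathbb V_t}\bar{\mathcal A}\|\le\alpha,\ \ \|P_FU_k^*\|^2>C_1\frac{m+n\alpha^2+x}p\right)\le C_1e^{-x}.$$

**Proof.** Fix $\mathcal A$, and let $\mathbb P_{\mathcal A}$ be the law of the experiment. Under a second law $\mathbb P_0$, let the pairs $(\xi_i,y_i)$ have their original distribution but be independent of the Gaussian covariates. This law does not depend on the $U_k^*$.

Write $v_s=\|P_{\mathbb V_s}\bar{\mathcal A}\|^2$ and $\mu_{s,i}=\langle P_{\mathbb V_s}\bar{\mathcal A},\mathcal X_i\rangle$. Let $\sigma$ be the last $s\le t$ with $v_s\le\alpha^2$. This is a stopping time, because $v_s$ is nondecreasing and $\mathcal F_{s-1}$-measurable. Let $\varphi_v$ be the $N(0,v)$ density.

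Under $\mathbb P_{\mathcal A}$, the unexposed part of $\mathcal X_i$ is Gaussian conditioned on $\langle\bar{\mathcal A},\mathcal X_i\rangle=\xi_i$. By Bayes' rule, the coordinates exposed at a time $s\le\sigma$ have conditional likelihood ratio
$$\prod_i\frac{\varphi_{1-v_s}(\xi_i-\mu_{s,i})}{\varphi_{1-v_{s-1}}(\xi_i-\mu_{s-1,i})}.$$
These ratios telescope. The likelihood ratio on $\mathcal F_\sigma$ is therefore
$$Y=\prod_i\frac{\varphi_{1-v_\sigma}(\xi_i-\mu_{\sigma,i})}{\varphi_1(\xi_i)}.$$

Under $\mathbb P_0$, the increment $\mu_s-\mu_{s-1}$ is conditionally $N(0,(v_s-v_{s-1})I_n)$. Put $\tilde\mu=\mu_\sigma+(\alpha^2-v_\sigma)^{1/2}g$, where $g$ is an independent standard Gaussian vector. Apply optional stopping to the martingale $\exp(\mathrm i\langle u,\mu_s\rangle+\|u\|^2v_s/2)$. This shows that $\tilde\mu\sim N(0,\alpha^2I_n)$, independently of $\mathcal F_0$.

By Gaussian convolution, $Y$ is the conditional mean, given $\mathcal F_\sigma$, of $\prod_i\varphi_{1-\alpha^2}(\xi_i-\tilde\mu_i)/\varphi_1(\xi_i)$. The factors are independent, and each has second moment $(1-\alpha^2)^{-1}$. Jensen's inequality gives
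$$E_0Y^2\le(1-\alpha^2)^{-n}\le e^{2n\alpha^2}.$$
By Cauchy–Schwarz, every event $D\in\mathcal F_t$ satisfies
$$\mathbb P_{\mathcal A}(D\cap\{v_t\le\alpha^2\})\le e^{n\alpha^2}\,\mathbb P_0(D)^{1/2}.$$

Take $D$ to be the second event in the statement, and average over the Haar factors using Jensen's inequality. Under $\mathbb P_0$, the space $F$ is independent of these factors. A uniform unit vector $u$ satisfies
$$P\big(\|P_Fu\|>\sqrt{m/p}+z\big)\le2e^{-cpz^2}$$
(Vershynin, 2018, Chapter 5). Apply this to each column of $U_k^*$. For large $C_1$, the averaged value of $\mathbb P_0(D)$ is at most $2r_ke^{-2(n\alpha^2+x)}$, and the lemma follows. ∎

**Lemma 6.** *There are matrices $J_k$ with orthonormal columns $e_v$, indexed by the mode-$k$ vertices, with the following properties. The root columns equal those of $p^{-1/2}U_k^{(0)}$ up to $o_P(1)$, and $U_k^{*T}J_k=o_P(1)$. For every tuple $\mathbf v$ with a child in mode $k$,*
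$$p^{-1/2}\mathcal Z_{(k)}(\otimes'e_{v_j})=\sum_u\mathcal H(u,\mathbf v)e_u+o_P(1).$$

**Proof.** Condition on $\mathcal A$ and the start, and orthonormalize the starting columns to obtain the roots. Process the other vertices one at a time, in order of creation. For the child of $\mathbf v$, expose the fibre $\mathcal Z_{(k)}(\otimes'e_{v_j})$. Let $g$ be its component orthogonal to the span $F_k$ of the existing mode-$k$ vectors, and assign $g/\|g\|$ to the child.

The space $F_k^\perp\otimes(\otimes'e_{v_j})$ is orthogonal to everything exposed earlier. Indeed, earlier mode-$k$ fibres use different tuples, and earlier fibres in other modes have their mode-$k$ factor in $F_k$. So $g$ is conditionally standard Gaussian on $F_k^\perp$. It follows that $\|g\|/\sqrt p\to1$ in probability and $U_k^{*T}g/\|g\|=o_P(1)$.

Each exposed fibre lies in the span of the vectors constructed up to and including its child. It remains to evaluate $\langle\mathcal Z,e_{v_1}\otimes\cdots\otimes e_{v_K}\rangle$. If all vertices are roots, this is standard normal. Otherwise let $v_m$ be the youngest vertex. There are three cases.

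- If $v_m$ is the child of the others, the entry is the corresponding $\|g\|$.
- If the others had a child before $v_m$ was created, the entry is zero.
- Otherwise the product vector is orthogonal to everything exposed up to the creation of $v_m$, and the entry is standard normal.

Only the first case is an edge. The number of entries is fixed, so dividing by $\sqrt p$ proves the claim. ∎

**Lemma 7.** *There is a null set $\mathcal N$, depending only on the ranks, with the following property. If $\mathcal G^*\notin\mathcal N$, then for every $T$ and every pattern $(a_t,b_t)$ from Step 1, all matrices $M,\Gamma_k,\Omega_k$ in (9)–(10) are invertible for almost every initial $(\mathcal C,\Omega_1,\dots,\Omega_K)$. For equal ranks, $\mathcal N$ contains no diagonal core with positive diagonal.*

**Proof.** Fix $T$ and the pattern. The recursion is rational in $\mathcal G^*$ and the initial values. The inputs at which all these matrices are invertible therefore form a Zariski open set.

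Suppose this set is nonempty. Then the cores with an empty section lie in a proper algebraic set, and every other section has full measure. We take $\mathcal N$ to be the set of cores with an empty section for one of the countably many choices of $T$ and pattern. It remains to exhibit one valid input.

Choose $\Sigma\subset\prod_k\{1,\dots,r_k\}$ that uses every index of every mode, and whose distinct elements differ in at least two coordinates. Supports with the second property are called *free* (Franz, 2002). To construct $\Sigma$, let $r_m$ be the largest rank. By C3,
$$\max_{j\ne m}r_j\le r_m\le\prod_{j\ne m}r_j.$$
So there are $r_m$ distinct tuples in the other modes that use all their indices. Give these tuples distinct indices in mode $m$.

Take $\mathcal G^*$ and the initial $\mathcal C$ to be positive on $\Sigma$ and zero elsewhere, and take $\Omega_k=I$. Label the roots by their indices. If the parents of a vertex are all labelled and their labels extend to an element of $\Sigma$, give the vertex the unique completing label. Otherwise leave it unlabelled. The labelling has two properties:

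1. Every fully labelled edge has its label pattern in $\Sigma$.
2. If $K-1$ vertices of an edge have labels that extend to an element of $\Sigma$, the remaining vertex has the completing label.

The first holds by construction. The second is the definition when the $K-1$ vertices are the parents. When they include the child, the whole edge is labelled, and freeness gives the claim.

We show by induction that

- $\mathcal C$ is positive on $\Sigma$ and zero elsewhere;
- $M,\Gamma_k,\Omega_k$ are diagonal with positive diagonal;
- column $i$ of $N_k$ is nonnegative and supported on vertices labelled $i$. It is nonzero unless mode $k$ has been updated at a time with $a_t=0$.

In (9), freeness makes $M$ and the new $\Omega_k$ diagonal. Their diagonals are positive because $\Sigma$ uses every index. Property 2 gives the support of the new $N_k$.

If $a_t=1$, all earlier $a_s$ equal one, so all columns of the $N_j$ are nonzero. For each $\sigma\in\Sigma$, column $\sigma_k$ of the new $N_k$ is then positive at the children of the tuples supporting the columns $\sigma_j$, $j\ne k$. Different columns have disjoint supports. Since $a_t+b_t\ge1$, the new $\Gamma_k$ is diagonal and positive in every case.

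In (10), $\mathcal H\times_jN_j^T$ is nonnegative and is supported on $\Sigma$ by property 1. When $a_t=1$, the children just mentioned make it positive on all of $\Sigma$. When $b_t=1$, the other term is positive on all of $\Sigma$. This completes the induction.

For equal ranks, $\Sigma$ can be the diagonal, and the positive entries of $\mathcal G^*$ were arbitrary. This proves the last assertion. ∎
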